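# Finite-Budget Admissibility of the Neyman Allocation in Two-Armed Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether an adaptive experiment can improve on a fixed allocation at every distribution in two-armed fixed-budget best-arm identification (BAI). Existing answers compare leading constants or error exponents as the budget grows. We compare the simple regret itself at a given budget.

For arbitrary outcome distributions with known ranges, consider the Neyman allocation for the largest standard deviations that the ranges permit, followed by a comparison of sample means. We prove that it is admissible among all adaptive algorithms whenever its sample sizes are integers. Every fixed allocation that differs from it by more than a constant number of samples is dominated. When the two ranges coincide, the equal split is the only admissible one.

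Bernoulli outcomes behave differently. With an odd budget, the uniform allocation is the best label-symmetric minimax algorithm at every pair of means. With an even budget of at least four it is inadmissible, but the possible gain is at most one sample. Finally, in every one-parameter exponential family, an algorithm that loses at most a constant factor to the uniform allocation gains at most a constant factor over it. This sharpens the theorem of Wang, Ariu and Proutiere from exponents to constants.

## 1 Introduction

In two-armed fixed-budget BAI, an experimenter divides $T$ samples between two treatment arms and then recommends one of them. The division may depend on the outcomes observed so far. The basic design question is whether this freedom allows an improvement over the ordinary randomized controlled trial.

Kato (2024) approaches the question through the worst-case simple regret. That paper argues for the Neyman allocation without localizing the distributions, and concludes that the uniform allocation cannot be outperformed for Bernoulli outcomes. An asymptotic minimax bound cannot settle the question, however. It leaves room for an adaptive algorithm that is never worse than the fixed allocation and is often better.

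We determine when such an algorithm exists, and make three contributions. First, for bounded outcomes, we prove that the Neyman allocation cannot be improved everywhere and that it is essentially the only fixed allocation with this property. Second, we solve the Bernoulli case for every budget. Third, for exponential families, we bound the gain that can be bought by accepting a loss elsewhere.

The rest of this section gives the setting, the results and the related work. Section 2 defines the Neyman allocation. Section 3 proves that it cannot be improved, and Section 4 improves the other fixed allocations. Sections 5 and 6 treat Bernoulli distributions and exponential families.

### 1.1 Problem setting

An instance $P$ is a pair of outcome distributions with means $\mu_P(1)$ and $\mu_P(2)$. Its gap is $\Delta_P=\mu_P(1)-\mu_P(2)$. An algorithm $\pi$ with budget $T$ has an independent random seed $\zeta$ and runs in two phases.

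1. **Allocation phase.** In each round $t=1,\dots,T$, it selects an arm as a Borel function of $\zeta$ and the past observations. It then observes a fresh outcome from that arm.
2. **Recommendation phase.** It returns $\widehat a_T\in\{1,2\}$ as a Borel function of $\zeta$ and all the observations.

We impose no other restriction on algorithms. The simple regret is
$$
\mathrm{Regret}_P(\pi)=|\Delta_P|\;\mathbb P_P(\widehat a_T\text{ has the smaller mean}).
$$

On a model $\mathcal P$, we say that $\pi$ is *no worse than* $\pi'$ if $\mathrm{Regret}_P(\pi)\le \mathrm{Regret}_P(\pi')$ for all $P\in\mathcal P$. It *dominates* $\pi'$ if the inequality is also strict for some $P$. An algorithm is *admissible* if no algorithm with the same budget dominates it. It is *minimax* if it minimizes $\sup_{P\in\mathcal P}\mathrm{Regret}_P$.

**Notation.** We generate independent outcomes $Y_i(a)$, for $i\le T$ and $a\in\{1,2\}$, in advance. The $i$th draw from arm $a$ returns $Y_i(a)$. Let $N$ be the total number of draws from arm 1. Put $\widehat\epsilon=1$ if $\widehat a_T=1$ and $\widehat\epsilon=-1$ otherwise. We set $\operatorname{sgn}0=0$.

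### 1.2 Content of the paper

Let $\pi^k$ draw $k$ samples from arm 1 and $T-k$ from arm 2, and recommend the larger sample mean, breaking ties by a fair coin. For the model of all distributions on $[0,1]$, Corollary 4.2 states that
$$
\pi^k\text{ is admissible among all adaptive algorithms}\iff k=T/2 .
$$
Theorems 3.2 and 4.1 give the version for unequal ranges, in which the Neyman allocation replaces the equal split.

Let $\pi^{\mathrm U}_T$ be the uniform allocation. For Bernoulli outcomes, Corollary 5.3 states that
$$
\pi^{\mathrm U}_T\text{ is admissible}\iff T\text{ is odd or }T=2 .
$$
For example, a trial with 50 subjects per arm is dominated by one with 51 and 49 subjects, in which the larger group is chosen at random. On the other hand, no minimax algorithm that treats the labels symmetrically beats $\pi^{\mathrm U}_{T+1}$ at any instance (Theorem 5.1).

For each instance $P$ of a one-parameter exponential family, Theorem 6.1 finds a constant $C$ and at most six instances $Q$ such that
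$$
\max_Q\frac{\mathrm{Regret}_Q(\pi)}{\mathrm{Regret}_Q(\pi^{\mathrm U}_T)}\le K
\quad\Longrightarrow\quad
\frac{\mathrm{Regret}_P(\pi)}{\mathrm{Regret}_P(\pi^{\mathrm U}_T)}\ge K^{-C}
$$
for all $K\ge2$ and all even $T\ge C\log K$.

The lower bounds share one tool, Lemma 3.4. It writes the effect of any adaptive design as a sum of the effects of moving a single last sample from one arm to the other.

### 1.3 Related work

**Asymptotic optimality.** Glynn and Juneja (2004) compute the error exponents of fixed allocations. For Gaussian arms with known variances, Kaufmann, Cappé and Garivier (2016) show that the Neyman allocation has the best exponent. Adusumilli (2022) proves its minimax optimality for the simple regret in the Gaussian limit experiment. Armstrong (2022) proves first-order efficiency bounds that cover adaptive designs.

For Gaussian arms, the worst-case regret of the fixed Neyman allocation is $\max_x x\Phi(-x)\approx0.17$ times $(\sigma(1)+\sigma(2))/\sqrt T$. The constant $e^{-1/2}$ in Kato (2024) can therefore hold only as an upper bound. We take the question from that paper but use none of its theorems.

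**Improvement at every instance.** Qin (2022) asks whether some algorithm is never worse than uniform sampling and sometimes better, in terms of error exponents. The closest result to ours is the negative answer for two arms.

**Proposition 1.1** (Wang, Ariu and Proutiere, 2024). *Suppose that, for two Bernoulli arms, an algorithm has at least the error exponent of the uniform allocation at every instance. Then it has exactly that exponent at every instance.*

Imbens, Qin and Wager (2025) obtain a positive answer with three or more arms. Degenne (2023) and Goldberger (2026) show that the best instance-dependent fixed allocation cannot in general be matched everywhere. All of these comparisons ignore factors of size $e^{o(T)}$. In particular, Proposition 1.1 does not decide admissibility at any given budget. Section 5 shows that its finite-budget analogue holds for odd budgets and fails for even budgets of at least four. Theorem 6.1 contains Proposition 1.1.

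**Finite budgets.** For equal fixed sample sizes, the optimality of the natural selection rule among symmetric rules goes back to Bahadur (1950). For binary outcomes, the uniform allocation is known to be minimax and to have the same regret at budgets $2n-1$ and $2n$ (Schlag, 2006; Stoye, 2009; see also Canner, 1970). We recover these two facts in passing. Bechhofer and Kulkarni (1982) stop a binary trial once its recommendation is settled, which saves samples without changing the error probability.

**Techniques.** Viewing an adaptive design as a stopping point in a two-parameter filtration is classical (Krengel and Sucheston, 1981; Mandelbaum and Vanderbei, 1981). Lemma 3.5 sends a natural parameter to infinity, as in Stein (1956). The construction in Section 4 runs two tests in either order, in the manner of von Neumann (1951).

## 2 The Neyman Allocation

### 2.1 Fixed sample sizes in the allocation phase

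Given $\sigma(1),\sigma(2)>0$, put
$$
w^*=\frac{\sigma(1)}{\sigma(1)+\sigma(2)} .
$$
When $n=Tw^*$ is an integer, the Neyman allocation is $\pi^{\mathrm{NA}}=\pi^n$. If $\sigma(1)=\sigma(2)$, it is the uniform allocation $\pi^{\mathrm U}_T$.

### 2.2 Sample means in the recommendation phase

Given centers $c(1)$ and $c(2)$, define the *scores* and an offset by
$$
X_i(1)=\frac{Y_i(1)-c(1)}{\sigma(1)},\qquad X_i(2)=-\frac{Y_i(2)-c(2)}{\sigma(2)},\qquad m_0=T\,\frac{c(1)-c(2)}{\sigma(1)+\sigma(2)} .
$$
A large score favors arm 1, whichever arm produced it. For $0\le k\le T$, let
$$
M_k=m_0+\sum_{i\le k}X_i(1)+\sum_{i\le T-k}X_i(2).
$$
Two consecutive sums share $T-1$ scores. Writing $M_k^\circ$ for their common part, we have
$$
M_{k+1}=M_k^\circ+X_{k+1}(1),\qquad M_k=M_k^\circ+X_{T-k}(2).
$$

Under $\pi^{\mathrm{NA}}$, the difference of the sample means is $(\sigma(1)+\sigma(2))M_n/T$. Thus $\pi^{\mathrm{NA}}$ follows the sign of $M_n$, and $\Delta_P$ has the sign of $\mathbb E_P[M_n]$.

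## 3 Statistical models and lower bounds

### 3.1 Bounded-outcome models

**Definition 3.1** (Bounded-outcome model). Assume $|c(1)-c(2)|<\sigma(1)+\sigma(2)$. The model $\mathcal P_{c,\sigma}$ consists of all instances in which the outcome of arm $a$ lies in $[c(a)-\sigma(a),\,c(a)+\sigma(a)]$.

The assumption says that either arm can be the better one, and it is equivalent to $|m_0|<T$. The number $\sigma(a)$ is the largest standard deviation that arm $a$ can have. The actual variances are unknown. An instance can equivalently be described by a pair $(V_1,V_2)$ of arbitrary score distributions on $[-1,1]$.

### 3.2 Lower bound

**Theorem 3.2** (Lower bound). *Let $Tw^*$ be an integer, and let $\pi$ be no worse than $\pi^{\mathrm{NA}}$ on $\mathcal P_{c,\sigma}$. Then $\pi$ and $\pi^{\mathrm{NA}}$ have the same recommendation probabilities at every instance. In particular, $\pi^{\mathrm{NA}}$ is admissible.*

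The model contains instances whose standard deviations are far from the ratio $\sigma(1):\sigma(2)$. Learning the variances is useful at such instances. The theorem says that this benefit always has a cost at another instance, however cautiously the algorithm adapts.

**Corollary 3.3.** *On the model of all pairs of distributions with finite variances, $\pi^k$ is admissible for every $1\le k\le T-1$.*

*Proof.* Apply Theorem 3.2 with $c(1)=c(2)=0$, $\sigma(1)=Rk$ and $\sigma(2)=R(T-k)$, for every $R>0$. An algorithm that is no worse than $\pi^k$ then has the same recommendation probabilities at all bounded instances. Approximation in total variation extends the equality to all instances. ∎

### 3.3 Proof of the lower bound

We use three lemmas. The first holds for arbitrary outcome distributions. Let $\mathcal H_k$ be the $\sigma$-field generated by the seed and the $T-1$ draws that enter $M_k^\circ$.

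**Lemma 3.4** (Exchange identity). *For every algorithm and every $0\le k<T$, we have $\{N>k\}\in\mathcal H_k$. Consequently, for any integrable $U_0,\dots,U_T$ and any $0\le n\le T$,*
$$
\mathbb E[U_N]-\mathbb E[U_n]=\sum_{k=0}^{T-1}\mathbb E\Big[\big(\mathbb 1[N>k]-\mathbb 1[n>k]\big)\,\mathbb E[U_{k+1}-U_k\mid\mathcal H_k]\Big].
\tag{1}
$$

*Proof.* Run the algorithm until it first requests a draw that does not enter $M_k^\circ$. This happens by round $T$, and the run up to this request is determined by $\mathcal H_k$. If the request is for $Y_{k+1}(1)$, then $N>k$. Otherwise it is for $Y_{T-k}(2)$, and then $N\le k$. To obtain (1), write $U_N-U_n$ as a telescoping sum and condition its $k$th term on $\mathcal H_k$. ∎

The weight in (1) is nonnegative for $k\ge n$ and nonpositive for $k<n$.

In the rest of this section, $n=Tw^*$ and $\pi$ is no worse than $\pi^{\mathrm{NA}}$. The second lemma shows that $\pi$ has no freedom in its recommendation except at ties.

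**Lemma 3.5.** *For every table of scores in $[-1,1]$ and almost every seed, $\widehat\epsilon=\operatorname{sgn}M_N$ whenever $M_N\ne0$.*

*Proof.* Fix a table, and let $B$ be the finite set consisting of its entries and $\pm1$. Give the scores of both arms the probability mass function $e^{hx}/Z_h$ on $B$. Since $m_0+T>0$, arm 1 is best for all large $h$. The Neyman allocation then errs only if $M_n\le0$, so its error probability is at most
$$
|B|^T e^{-hm_0}Z_h^{-T}.
$$

Suppose that this table has $M_k>0$, and that a set of seeds of probability $\varepsilon>0$ gives $N=k$ and $\widehat\epsilon=-1$ on it. Then the error probability of $\pi$ is at least $\varepsilon\,e^{h(M_k-m_0)}Z_h^{-T}$. This exceeds the preceding bound for large $h$, a contradiction. Letting $h\to-\infty$ treats the case $M_k<0$. ∎

Call a finite signed measure on $[-1,1]$ *neutral* if its total mass and its first moment are both zero. Adding a neutral measure to a score distribution leaves the gap unchanged. The third lemma shows that neutral perturbations nevertheless detect every sample that can change a recommendation. We write $x_{-i}$ for the vector $x$ with its $i$th coordinate removed.

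**Lemma 3.6.** *Let $d\ge1$, and let $z$ range over a finite set. For each $z$, let $b_z\in\mathbb R$, and let $f_z:[-1,1]^{d-1}\to[0,\infty)$ be bounded, Borel and symmetric. Assume that $f_z(x)=0$ unless $|b_z+\sum_i x_i|<1$. Define*
$$
F(x_1,\dots,x_d)=\sum_z\sum_{i=1}^d f_z(x_{-i})\operatorname{sgn}(b_z+x_1+\dots+x_d).
$$
*If $\int F\,du_1\cdots du_d=0$ for all neutral $u_1,\dots,u_d$ with $u_1$ absolutely continuous, then every $f_z$ is identically zero.*

*Proof.* Suppose not. Let $j\in\{0,\dots,d-1\}$ be the largest integer for which there are $z^*$ and $y\in[-1,1]^{d-1-j}$ such that
$$
\{x\in[-1,1]^j: f_{z^*}(x,y)>0\}
\tag{2}
$$
has positive Lebesgue measure. For $j=0$, this means $f_{z^*}(y)>0$. By maximality, symmetry and Fubini's theorem, every $f_z$ vanishes almost everywhere under any product measure with at least $j+1$ absolutely continuous factors.

Take $u_1,\dots,u_{j+1}$ to be neutral and absolutely continuous. For the remaining measures, take
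$$
\delta_{y_l}-\tfrac12(1+3y_lx)\,dx,\qquad l=1,\dots,d-1-j,
$$
which are also neutral. The terms of $F$ with $i>j+1$ integrate to zero by the preceding observation. In the other terms, only the point masses $\delta_{y_l}$ contribute, for the same reason. With $b'_z=b_z+\sum_l y_l$, we obtain
$$
\sum_z\sum_{i=1}^{j+1}\int f_z(x_{-i},y)\operatorname{sgn}(b'_z+x_1+\dots+x_{j+1})\,du_1\cdots du_{j+1}=0 .
\tag{3}
$$

Consider the hyperplane $b'_{z^*}+x_1+\dots+x_{j+1}=0$. Each map $x\mapsto x_{-i}$ is an affine bijection from this hyperplane onto $\mathbb R^j$. By (2) and the support assumption, the hyperplane therefore contains a point $x^*\in(-1,1)^{j+1}$ with two properties:

- $f_{z^*}(x^*_{-1},y)>0$;
- $x^*_{-i}$ is a Lebesgue point of $f_z(\cdot,y)$ for all $i$ and $z$.

The second property is vacuous when $j=0$.

Let $\chi$ be a nonzero smooth function with compact support. For small $\varepsilon>0$, give $u_i$ the density $\varepsilon^{-1}\chi''((x-x_i^*)/\varepsilon)$. These measures are neutral. If $b'_z\ne b'_{z^*}$, the sign in (3) is constant near $x^*$, and the corresponding term vanishes on integrating over $x_i$. In the remaining terms, substitute $x=x^*+\varepsilon v$ and let $\varepsilon\to0$. This gives
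$$
\Bigg(\sum_{z:\,b'_z=b'_{z^*}}\ \sum_{i=1}^{j+1}f_z(x^*_{-i},y)\Bigg)\int\operatorname{sgn}\Big(\sum_i v_i\Big)\prod_i\chi''(v_i)\,dv=0 .
$$

The first factor is positive. The integral equals $-2\varphi^{(2j+1)}(0)$, where $\varphi$ is the convolution of $j+1$ copies of $\chi$. Since $\varphi$ is nonzero and compactly supported, $\varphi^{(2j+1)}$ is not identically zero. Translating $\chi$ makes it nonzero at the origin, a contradiction. ∎

*Proof of Theorem 3.2.* Define
$$
G(V_1,V_2)=\mathbb E[\widehat\epsilon-\operatorname{sgn}M_n].
$$
This is twice the difference between the two algorithms' probabilities of recommending arm 1. The hypothesis says that $\Delta G\ge0$, and we must show that $G\equiv0$.

*Step 1: instances with zero gap.* Suppose $\Delta=0$. Mixing both score distributions with a small mass at $1$ makes the gap positive, and doing so at $-1$ makes it negative. Since $G$ is continuous in total variation,
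$$
G=0\quad\text{whenever }\Delta=0.
\tag{4}
$$

*Step 2: a decomposition of $G$.* Define
$$
g_k=\big(\mathbb P(N>k\mid\text{table})-\mathbb 1[n>k]\big)\,\mathbb 1[\,|M_k^\circ|<1\,],
$$
where the probability is over the seed. By Lemma 3.4, $g_k$ is a bounded Borel function of the $T-1$ scores in $M_k^\circ$.

By a *tie term* we mean the expectation of a bounded Borel function of the $T$ scores in some $M_k$ that vanishes unless $M_k=0$. Lemma 3.5 gives
$$
G=\mathbb E[\operatorname{sgn}M_N-\operatorname{sgn}M_n]+\sum_k\mathbb E\big[\widehat\epsilon\,\mathbb 1[N=k,\ M_k=0]\big].
$$
After integrating out the seed, the last sum consists of tie terms.

Apply Lemma 3.4 to the first expectation. The increment $\operatorname{sgn}M_{k+1}-\operatorname{sgn}M_k$ is zero if $|M_k^\circ|>1$. If $M_k^\circ=\pm1$, it equals $\pm(\mathbb 1[M_k=0]-\mathbb 1[M_{k+1}=0])$, which again produces tie terms. Hence
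$$
G=\sum_{k=0}^{T-1}\mathbb E\big[g_k(\operatorname{sgn}M_{k+1}-\operatorname{sgn}M_k)\big]+\text{tie terms}.
\tag{5}
$$
The integrand of a tie term is supported on a hyperplane. Its integral is therefore zero as soon as one of its $T$ coordinates is integrated against an absolutely continuous measure.

*Step 3: every $g_k$ vanishes.* Suppose that $g_k\not\equiv0$ for some $k\ge n$. Take the largest such $k$ and put $d=k+1$. Choose scores $x$ of arm 1 and $z^*$ of arm 2 with $g_k(x,z^*)>0$. Let $V_2$ be finitely supported, with mean $-m_0/T$ and with positive mass at every entry of $z^*$. This is possible because $|m_0|<T$.

Let $u_1,\dots,u_d$ be neutral, with $u_1$ absolutely continuous. Choose $V_1$ with mean $-m_0/T$ such that $V_1\ge\varepsilon\sum_i|u_i|$ for some $\varepsilon>0$. By (4), the polynomial
$$
(t_1,\dots,t_d)\mapsto G\Big(V_1+\sum_i t_iu_i,\ V_2\Big)
$$
vanishes near the origin.

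We compute its coefficient of $t_1\cdots t_d$ from (5). Tie terms contribute nothing, because $u_1$ is absolutely continuous. Every other term involves at most $k$ scores from arm 1, with the single exception of $\mathbb E[g_k\operatorname{sgn}M_{k+1}]$. The coefficient is therefore $\int F\,du_1\cdots du_d$, where $F$ is the function in Lemma 3.6 with
$$
b_z=m_0+\sum_l z_l,\qquad f_z(x)=V_2^{\otimes(T-d)}(\{z\})\sum_{\text{permutations }\varsigma}g_k(\varsigma x,z).
$$
These functions are nonnegative because $k\ge n$, and they do not depend on $V_1$. Lemma 3.6 gives $f_{z^*}\equiv0$, a contradiction.

Thus $g_k\equiv0$ for $k\ge n$. The same argument with the arms exchanged gives $g_k\equiv0$ for $k<n$.

*Step 4: the tie terms cancel.* Now $G$ consists only of tie terms. Fix $(V_1,V_2)$. For small $\varepsilon>0$, there are absolutely continuous distributions $R_1,R_2$ on $[-1,1]$ such that both mixtures $V'_a=\varepsilon V_a+(1-\varepsilon)R_a$ have mean $-m_0/T$. By (4) and the last observation of Step 2,
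$$
0=G(V_1',V_2')=\varepsilon^TG(V_1,V_2).
$$
Hence $G\equiv0$. ∎

## 4 Upper bound and admissibility

We next improve on the other fixed allocations. Put
$$
\lambda=\frac12-\frac{c(1)-c(2)}{2(\sigma(1)+\sigma(2))}\in(0,1).
$$

**Theorem 4.1** (Upper bound). *Let $1\le k\le T-1$. An adaptive algorithm dominates $\pi^k$ on $\mathcal P_{c,\sigma}$ in each of the following cases:*

1. *$|k-Tw^*|\ge 2/(\lambda(1-\lambda))$;*
2. *the two outcome ranges coincide and $k\ne T/2$.*

Together with Theorem 3.2, this characterizes the equal split.

**Corollary 4.2** (Exact admissibility). *On the model of all pairs of distributions on $[0,1]$, the algorithm $\pi^k$ is admissible if and only if $k=T/2$.*

*Proof of Theorem 4.1.* Assume $k>Tw^*$, since the other case is symmetric. Consider integers $0\le i\le k$ and $0\le j\le T-k$. Call $(i,j)$ a *certificate for arm 1* if
$$
w^*\frac ik+(1-w^*)\frac j{T-k}\ge\lambda .
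$$
In that case, $i$ scores from arm 1 and $j$ scores from arm 2, all equal to $1$, force the first sample mean to be at least the second. A certificate for arm 2 is defined with $1-\lambda$ in place of $\lambda$, and with scores equal to $-1$. The size of a certificate is $i+j$.

We first find one certificate for each arm, with total size at most $T-1$. In case 2, the pair $(0,T-k)$ works for both arms. In case 1, put $v=\lambda(1-\lambda)$ and take
$$
i=\big\lceil k(\lambda-v(1-w^*))\big\rceil,\qquad j=\big\lceil (T-k)(\lambda+vw^*)\big\rceil .
$$
This is a certificate for arm 1, of size less than $\lambda T-v(k-Tw^*)+2\le\lambda T$. Replacing $\lambda$ by $1-\lambda$ gives a certificate for arm 2 of size less than $(1-\lambda)T$.

Let *test $a$* draw the numbers of samples in the certificate for arm $a$. It passes if all the scores take the required extreme value. Let $r_a$ be its probability of passing. Let $[\underline y,\overline y]$ contain both outcome ranges.

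The new algorithm tosses the tie-breaking coin of $\pi^k$ at the start. Suppose that the coin favors arm $a$, and let $a'$ be the other arm. The algorithm runs test $a$.

- If the test fails, it completes the allocation of $\pi^k$ and follows the recommendation of $\pi^k$.
- If the test passes, then $\pi^k$ is certain to recommend $a$. The algorithm instead runs test $a'$ on fresh samples and draws one more outcome $Y$ from arm $a'$. If test $a'$ passes, it switches to $a'$ with probability $(Y-\underline y)/(\overline y-\underline y)$. In every other case it recommends $a$.

At most $T$ samples are needed, and any remaining draws are ignored. Compared with $\pi^k$, the probability of recommending arm 1 changes by
$$
\frac{r_1r_2}{2}\cdot\frac{(\mu_P(1)-\underline y)-(\mu_P(2)-\underline y)}{\overline y-\underline y}.
$$
The regret therefore decreases by $r_1r_2\Delta_P^2/(2(\overline y-\underline y))$. This is always nonnegative. It is positive when $\Delta_P\ne0$ and both arms put mass on both of their endpoints. ∎

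## 5 Extension to Bernoulli Distributions

The proof of Theorem 3.2 changes distributions without changing their means, which is impossible for Bernoulli outcomes. The conclusion also differs.

Let $p=(p_1,p_2)\in[0,1]^2$ be the means, and put
$$
q_a=1-p_a,\qquad \Delta=p_1-p_2,\qquad \alpha=p_1p_2,\qquad\beta=q_1q_2 .
$$
Then $\beta-\alpha=1-p_1-p_2$. We take $c(a)=\sigma(a)=1/2$, so that the scores are $\pm1$ and $m_0=0$.

A *majority algorithm* allocates arbitrarily and follows the sign of $M_N$ whenever $M_N\ne0$. For odd $T$, let $\pi^{\mathrm U}_T$ be the majority algorithm that gives $(T+1)/2$ samples to an arm chosen by a fair coin and the rest to the other arm. Let $\overline{\mathrm{Regret}}_p$ be the average of the regrets at $p$ and at $p'=(p_2,p_1)$. It equals $\mathrm{Regret}_p$ for algorithms that treat the labels symmetrically.

**Theorem 5.1** (Lower bound at every instance). *The uniform allocation is minimax on the Bernoulli model. Every minimax algorithm $\pi$ satisfies, for all $p$,*
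$$
\overline{\mathrm{Regret}}_p(\pi)\ge
\begin{cases}
\mathrm{Regret}_p(\pi^{\mathrm U}_T)&\text{if }T\text{ is odd},\\
\mathrm{Regret}_p(\pi^{\mathrm U}_{T+1})&\text{if }T\text{ is even}.
\end{cases}
\tag{6}
$$

For $T=2n\ge4$, define a majority algorithm $\pi^\dagger$ as follows. A fair coin selects one arm to receive $n+1$ samples, and the other arm receives $n-1$. If $M_N=0$, let $j$ be the number of successes in the smaller group. Recommend the larger group if $j<(n-1)/2$, the smaller group if $j>(n-1)/2$, and a random arm otherwise.

**Theorem 5.2** (An improvement for even budgets). *For $T=2n\ge4$ and all $p$,*
$$
\mathrm{Regret}_p(\pi^{\mathrm U}_T)-\mathrm{Regret}_p(\pi^\dagger)
=\frac{\Delta^2(\beta-\alpha)}2\sum_{0\le j<(n-1)/2}\binom nj\binom{n-1}j\big(\alpha^j\beta^{n-1-j}-\alpha^{n-1-j}\beta^j\big).
\tag{7}
$$
*This quantity is positive unless $p_1=p_2$ or $p_1+p_2=1$, in which cases it is zero.*

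**Corollary 5.3.** *On the Bernoulli model, $\pi^{\mathrm U}_T$ is admissible if and only if $T$ is odd or $T=2$.*

The extra sample in (6) cannot be dropped. When $p_2=0<p_1$, both $\pi^\dagger$ and $\pi^{\mathrm U}_{T+1}$ have error probability $q_1^{n+1}/2$.

*Proof of Theorem 5.1.* We first prove (6) for every majority algorithm. Assume $\Delta>0$. Let $L_k$ and $L_k'$ be the probabilities, under $p$ and $p'$, of the $T$ draws in $M_k$. Let $\mathbb E_\circ$ denote expectation when all outcomes are fair coins. Then
$$
\overline{\mathrm{Regret}}_p(\pi)=\frac{\Delta}{4}\big(2-\mathcal V(\pi)\big),\qquad
\mathcal V(\pi)=\mathbb E_p[\widehat\epsilon]-\mathbb E_{p'}[\widehat\epsilon]=2^T\mathbb E_\circ\big[\widehat\epsilon\,(L_N-L_N')\big].
$$

For data with $S_a$ successes and $F_a$ failures on arm $a$, put $W=\alpha^{\min(S_1,S_2)}\beta^{\min(F_1,F_2)}$. Also put
$$
\delta_i=(p_1q_1)^i-(p_2q_2)^i,
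$$
with $0^0=1$. Since $\delta_1=\Delta(\beta-\alpha)$, we have $(\beta-\alpha)\delta_i\ge0$ for all $i$.

Suppose that the scores of a data set sum to zero and that arm 1 has $2i\ge0$ more draws than arm 2. Then $S_1-S_2=F_1-F_2=i$. The probability of these data under $p$, minus their probability under $p'$, is therefore $W\delta_i$. Below, $W_k$ and $W_k^\circ$ refer to the data in $M_k$ and $M_k^\circ$.

*Odd budgets.* Let $T=2n+1$ and $U_k=(L_k-L_k')\operatorname{sgn}M_k$, so that $\mathcal V(\pi)=2^T\mathbb E_\circ[U_N]$. The last score matters only when $M_k^\circ=0$. Under both $p$ and $p'$, the mean score of arm 1 exceeds that of arm 2 by $2(\alpha-\beta)$. Hence, for $k=n+i\ge n$,
$$
\mathbb E_\circ[U_{k+1}-U_k\mid\mathcal H_k]=-(\beta-\alpha)\,\delta_i\,W_k^\circ\,\mathbb 1[M_k^\circ=0]\le0,
$$
with equality at $k=n$. Exchanging the arms gives the reverse inequality for $k<n$. Lemma 3.4 now yields
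$$
\mathcal V(\pi)\le2^T\mathbb E_\circ[U_n]=2^T\mathbb E_\circ[U_{n+1}]=\mathcal V(\pi^{\mathrm U}_T).
$$

*Even budgets.* Let $T=2n$. Exchanging successes with failures, and also exchanging the arms, preserves the scores and swaps $\alpha$ with $\beta$. We may therefore assume $\beta\ge\alpha$, so that $\delta_i\ge0$. Define
$$
U_k=(L_k-L_k')\operatorname{sgn}M_k+t_{|k-n|}W_k\,\mathbb 1[M_k=0],\qquad t_i=\delta_i+2\Delta\alpha^i .
$$
Since $t_i\ge\delta_i$, we have $\mathcal V(\pi)\le2^T\mathbb E_\circ[U_N]$ however ties are broken.

Let $k=n+i\ge n$. If $M_k^\circ=-1$, a tie results from a success on arm 1, which leaves $W$ unchanged, or from a failure on arm 2, which multiplies $W$ by $\beta$. If $M_k^\circ=1$, the same holds with successes and failures exchanged and with $\alpha$ in place of $\beta$. Thus
$$
2\,\mathbb E_\circ[U_{k+1}-U_k\mid\mathcal H_k]=W_k^\circ\times
\begin{cases}
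t_{i+1}+\delta_{i+1}-\beta(t_i+\delta_i)&\text{if }M_k^\circ=-1,\\
t_{i+1}-\delta_{i+1}-\alpha(t_i-\delta_i)&\text{if }M_k^\circ=1,\\
0&\text{otherwise}.
\end{cases}
\tag{8}
$$

The second line is zero. The first line equals $2(\delta_{i+1}-\beta\delta_i-\alpha^i\delta_1)$. The numbers $p_1q_1$ and $p_2q_2$ have product $\alpha\beta$ and sum $\alpha+\beta-(\beta-\alpha)^2$. Therefore, for $i\ge1$,
$$
\delta_{i+1}-\beta\delta_i=\alpha(\delta_i-\beta\delta_{i-1})-(\beta-\alpha)^2\delta_i\le\alpha(\delta_i-\beta\delta_{i-1}).
$$
By induction, the first line of (8) is nonpositive. Again the inequality is reversed for $k<n$, and Lemma 3.4 gives
$$
\mathcal V(\pi)\le2^T\mathbb E_\circ[U_n]=\mathcal V(\pi^{\mathrm U}_T)+2\Delta\,\mathbb P_p(M_n=0)=\mathcal V(\pi^{\mathrm U}_{T+1}).
$$
The last equality holds because the additional score matters only at a tie, and has mean $\Delta$ under $p$ and $-\Delta$ under $p'$.

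*Minimax algorithms.* Let $T$ be odd. Apply (6) to the majority algorithm that selects each arm by an independent fair coin. Its scores are independent and equal $1$ with probability $(1+\Delta)/2$. At the instance
$$
p^\Delta=\Big(\frac{1+\Delta}2,\frac{1-\Delta}2\Big),
$$
the scores of every algorithm have this same distribution. Hence $\mathrm{Regret}_p(\pi^{\mathrm U}_T)\le\mathrm{Regret}_{p^\Delta}(\pi^{\mathrm U}_T)$.

This also holds for even budgets, because $\pi^{\mathrm U}_{2n}$ and $\pi^{\mathrm U}_{2n-1}$ have the same regret. Indeed, deleting one of $2n$ scores uniformly at random preserves a nonzero sign and breaks a tie fairly.

The worst case for $\pi^{\mathrm U}_T$ is thus attained at some $p^\Delta$ with $0<\Delta<1$. Under any algorithm, the likelihood ratio between this instance and its relabeling is $((1+\Delta)/(1-\Delta))^{M_N}$, and the distribution of $M_N$ does not depend on the algorithm. By the Neyman–Pearson lemma, the average regret at these two instances is at least that of $\pi^{\mathrm U}_T$, with equality only for majority algorithms. So $\pi^{\mathrm U}_T$ is minimax, and every minimax algorithm is a majority algorithm. ∎

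*Proof of Theorem 5.2.* Assume $\Delta>0$. The regret of $\pi^\dagger$ equals the label-averaged regret of its version with $N=n+1$. Repeat the calculation of (8) with $i=0$, replacing $t_0$ by $0$ and $t_1$ by $s_j\delta_1$. Here $j$ counts the successes in the first $n-1$ draws from arm 2, and $s_j=\operatorname{sgn}(n-1-2j)$.

The cases $M_n^\circ=-1$ and $M_n^\circ=1$ correspond to $j$ and $j+1$ successes in the first $n$ draws from arm 1. Summing over the data gives
$$
\mathcal V(\pi^\dagger)-\mathcal V(\pi^{\mathrm U}_T)=\delta_1\sum_{j=0}^{n-1}\binom{n-1}j\alpha^j\beta^{n-1-j}\left[(s_j+1)\binom nj+(s_j-1)\binom n{j+1}\right].
$$
The middle term, if there is one, vanishes. Pair $j$ with $n-1-j$ and multiply by $\Delta/4$ to obtain (7). Each summand in (7) becomes nonnegative when multiplied by $\beta-\alpha$, and the summand with $j=0$ becomes positive if $\alpha\ne\beta$. ∎

*Proof of Corollary 5.3.* Let $T$ be odd and let $\pi$ be no worse than $\pi^{\mathrm U}_T$. Then $\pi$ is minimax, and (6) forces equality of the regrets at both labelings of every instance. Theorem 5.2 covers even $T\ge4$.

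For $T=2$, the uniform allocation has $\mathbb E_p[\widehat\epsilon]=\Delta$. For any algorithm, $\mathbb E_p[\widehat\epsilon]$ is a polynomial of degree at most two. If the algorithm is no worse, then $\mathbb E_p[\widehat\epsilon]-\Delta=\Delta\,\ell(p)$ for an affine function $\ell\ge0$. Since $|\widehat\epsilon|\le1$, the function $\ell$ vanishes at $(1,0)$ and $(0,1)$. It then vanishes at the interior point $(1/2,1/2)$, and hence everywhere. ∎

## 6 Extension to Exponential Families

The preceding lower bounds allow no loss at all. We now allow a loss by a factor $K$, and we impose this limit at only finitely many instances.

Let $F_\theta(dy)\propto e^{\theta y}\nu(dy)$ be a nondegenerate natural exponential family, with $\theta$ in an open interval $\Theta$. Both arms belong to this family, and $T=2n$.

**Theorem 6.1** (Gain is bounded by loss). *Let $P=(F_{\theta_1},F_{\theta_2})$ with $\theta_1\ne\theta_2$. There are a constant $C$ and a set $\mathcal Q$ of at most six instances, with parameters in the closed interval between $\theta_1$ and $\theta_2$, for which the following holds. Let $K\ge2$ and $T\ge C\log K$. If an algorithm $\pi$ satisfies*
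$$
\mathrm{Regret}_Q(\pi)\le K\,\mathrm{Regret}_Q(\pi^{\mathrm U}_T)\quad\text{for all }Q\in\mathcal Q,
$$
*then*
$$
\mathrm{Regret}_P(\pi)\ge K^{-C}\,\mathrm{Regret}_P(\pi^{\mathrm U}_T).
$$

Taking $K=e^{o(T)}$ gives Proposition 1.1 for every such family and every parameter interval. Odd budgets are covered by adding one unused sample. Taking $K$ bounded shows that a bounded loss permits only a bounded gain.

A constant-factor gain does occur. For $0<\alpha<\beta$ and $\Delta\ne0$, Stirling's formula shows that (7) is of order $(\sqrt\alpha+\sqrt\beta)^T/\sqrt T$, which is the order of $\mathrm{Regret}_p(\pi^{\mathrm U}_T)$ itself.

*Proof of Theorem 6.1.* Positive constants $c$ and $C$ depend only on $P$ and may change from line to line.

*Step 1: change of measure.* Let $\theta=(\theta_1+\theta_2)/2$ and $P_h=(F_{\theta+h},F_{\theta-h})$. After relabeling, $P=P_H$ with $H>0$. Let $\mu$ be the mean of $F_\theta$, and let $\Lambda$ be the cumulant generating function of $Y-\mu$ under $F_\theta$. Define the scores with $c(a)=\mu$ and $\sigma(a)=1$. Put $J=N-n$ and $M=M_N$. On the observed history,
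$$
\frac{d\mathbb P_h}{d\mathbb P_0}=\rho_h^{\,n}\,e^{h(M-J\tau(h))},\qquad
\rho_h=e^{-\Lambda(h)-\Lambda(-h)},\qquad\tau(h)=\frac{\Lambda(h)-\Lambda(-h)}h .
\tag{9}
$$
The function $\tau$ is even and analytic, with $\tau(0)=0$.

We use two consequences of the Berry–Esseen theorem.

- **(B1)** Consider a sum of at least $n$ independent variables, each having one of finitely many fixed nondegenerate distributions with finite third moments. It falls in any unit interval with probability at most $C/\sqrt T$.
- **(B2)** There is a constant $A$ such that $\mathbb P_0(|M_n+s|\le A)\ge cT^{-1/2}e^{-Cs^2/T}$ for large $T$ and $0\le s\le cT$.

For (B2), tilt the scores so that $M_n$ has mean $-s$. The tilting parameter is $O(s/T)$. The Berry–Esseen bound holds uniformly over these tilts, and gives the interval a tilted probability of at least $c/\sqrt T$ when $A$ is large. Undoing the tilt gives (B2).

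By (9) and (B1), the uniform allocation errs at $P_h$ with probability at most $C\rho_h^n/\sqrt T$, for each fixed $h\ne0$. The hypothesis at $P_h$ therefore implies
$$
\mathbb E_0\big[e^{h(M-J\tau(h))};\ \widehat\epsilon=-\operatorname{sgn}h\big]\le CK/\sqrt T .
\tag{10}
$$

Let $D$ be a sufficiently large constant multiple of $\log K$. By enlarging the constant in the theorem, we may assume that $T/D$ is sufficiently large. By (9) and the error bound at $P_H$, it suffices to prove
$$
\mathbb P_0\big(\widehat a_T=2,\ |M|+|J|\le CD\big)\ge e^{-CD}/\sqrt T .
\tag{11}
$$

*Step 2: the symmetric case.* If $\tau\equiv0$, then $F_\theta$ is symmetric about $\mu$. Under $\mathbb P_0$, both arms have the same score distribution, so $M$ has the distribution of $M_n$. Take $\mathcal Q=\{P_{-H}\}$.

By (B2), the event $\{|M+D|\le A\}$ has probability at least $ce^{-HD/2}/\sqrt T$. By (10), its intersection with $\{\widehat a_T=1\}$ has probability at most $CKe^{-HD}/\sqrt T$. This proves (11) without the bound on $J$. That bound is not needed here, because $J$ does not appear in (9).

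*Step 3: comparison instances in the remaining case.* Otherwise, $\tau(h)$ is asymptotic to a nonzero multiple of $h^r$ as $h\to0$, for some $r\ge2$. For small $t>0$, the value $\tau_0=\tau(2t)$ lies strictly between $\tau(t)$ and $\tau(3t)$. Put
$$
\kappa_1=t\min\{|\tau(t)-\tau_0|,\ |\tau(3t)-\tau_0|\}.
$$
Let $\widetilde F$ be the member of the family with mean $\mu+\tau_0$, and let $\kappa=\mathrm{KL}(\widetilde F,F_\theta)>0$. Then $\kappa_1\asymp t^{r+1}$ and $\kappa\asymp t^{2r}$. Fix $t\le H/3$ so small that $\kappa_1\ge26\kappa$, and take
$$
\mathcal Q=\{P_{\pm t},\,P_{\pm2t},\,P_{\pm3t}\}.
$$

Whatever the values of $\widehat\epsilon$ and $J$, one of $h=-\widehat\epsilon t$ and $h=-3\widehat\epsilon t$ satisfies $hJ(\tau_0-\tau(h))\ge\kappa_1|J|$. Summing (10) over $h=\pm t,\pm3t$ gives the first bound below. The second is (10) at $h=-2t$:
$$
\mathbb E_0\big[e^{\kappa_1|J|-3t|M-J\tau_0|}\big]\le\frac{CK}{\sqrt T},\qquad
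\mathbb E_0\big[e^{-2t(M-J\tau_0)};\ \widehat a_T=1\big]\le\frac{CK}{\sqrt T}.
\tag{12}
$$

*Step 4: an event that no algorithm can avoid.* Under a new measure $\widetilde{\mathbb P}$, let the first $n$ draws from each arm follow $F_\theta$, and let all later draws follow $\widetilde F$. Put $s=5\kappa D/t$ and
$$
Z_k=M_k-(k-n)\tau_0+s .
$$
Under $\widetilde{\mathbb P}$, the variable $Z_k-s$ is a sum of $T$ independent centered scores. Let $\ell_k$ be the sum of $\log(d\widetilde F/dF_\theta)$ over the $|k-n|$ later draws that enter $M_k$. Define
$$
D_k=\max\{D,|k-n|\},\qquad
\mathcal E_k=\{|Z_k|\le\kappa D_k/t,\ \ \ell_k\le2\kappa D_k\}.
$$
We claim that
$$
\mathbb E_0\big[e^{3\kappa D_N};\ \mathcal E_N\big]\ge e^{-\kappa D}/\sqrt T .
\tag{13}
$$

Let $\psi(x)=1/\cosh(\eta x)$, where $\eta>0$ is small. Then $|\psi''|\le\eta^2\psi$ and $\psi(x+y)\le e^{\eta|y|}\psi(x)$. For a centered score $\xi$, Taylor's theorem gives
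$$
\big|\widetilde{\mathbb E}[\psi(x+\xi)]/\psi(x)-1\big|\le C_0\eta^2\quad\text{for all }x,
$$
with $C_0$ independent of $\eta$. Put $\gamma=3C_0\eta^2$ and $U_k=e^{\gamma|k-n|}\psi(Z_k)$. For small $\eta$, the conditional increment $\widetilde{\mathbb E}[U_{k+1}-U_k\mid\mathcal H_k]$ is nonnegative for $k\ge n$ and nonpositive for $k<n$. Lemma 3.4 and (B2) yield
$$
\widetilde{\mathbb E}[U_N]\ge\widetilde{\mathbb E}[U_n]\ge cT^{-1/2}e^{-Cs^2/T}.
\tag{14}
$$

The summands of $\ell_k$ have mean $\kappa$. The Chernoff bound therefore gives $\widetilde{\mathbb P}(\ell_k>2\kappa D_k)\le e^{-\kappa_2D_k}$ for some $\kappa_2>0$. Now fix $\eta$ so small that
$$
3\gamma\le\min\{\kappa,\ \kappa_2,\ \eta\kappa/t\}.
$$
This is possible because $\gamma$ is quadratic in $\eta$.

Conditionally on the later draws, $Z_k$ still contains at least $n$ independent scores. Hence (B1) gives
$$
\widetilde{\mathbb E}[U_N;\mathcal E_N^c]\le\sum_k\widetilde{\mathbb E}[U_k;\mathcal E_k^c]
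\le\frac C{\sqrt T}\sum_ke^{\gamma D_k}\big(e^{-\eta\kappa D_k/t}+e^{-\kappa_2D_k}\big)\le\frac{Ce^{-\gamma D}}{\sqrt T}.
$$
Since $T/D$ is large, the right side of (14) is at least $ce^{-\gamma D/2}/\sqrt T$. Since $D$ is large, it follows that $\widetilde{\mathbb E}[U_N;\mathcal E_N]\ge e^{-\kappa D}/\sqrt T$. On $\mathcal E_N$, we have $U_N\le e^{\kappa D_N}$ and $d\mathbb P_0/d\widetilde{\mathbb P}=e^{-\ell_N}\ge e^{-2\kappa D_N}$. This proves (13).

*Step 5: splitting the event.* Note that $M-J\tau_0=Z_N-s$. On $\mathcal E_N\cap\{|J|>D\}$,
$$
\kappa_1|J|-3t|M-J\tau_0|\ge8\kappa|J|\ge3\kappa D_N+5\kappa D .
$$
On $\mathcal E_N\cap\{|J|\le D\}$,
$$
-2t(M-J\tau_0)\ge8\kappa D=3\kappa D_N+5\kappa D .
$$
By (12), the part of (13) on which $|J|>D$ or $\widehat a_T=1$ is at most $CKe^{-5\kappa D}/\sqrt T$. By the choice of $D$, this is at most half of the lower bound in (13). Consequently,
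$$
\mathbb P_0\big(\mathcal E_N,\ |J|\le D,\ \widehat a_T=2\big)\ge\frac{e^{-4\kappa D}}{2\sqrt T}.
$$
On this event $|M|+|J|\le CD$, which proves (11). ∎

For several familiar families, the full parameter space rules out even the constant-factor gain.

**Proposition 6.2.** *Let $\Theta$ be the whole natural parameter space, assumed open. Suppose that $\Theta\ne\mathbb R$, or that the support is bounded on exactly one side. Then $\pi^{\mathrm U}_T$ is admissible for every even $T$. This covers Poisson, exponential, gamma and negative binomial outcomes.*

*Proof.* If $\Theta\ne\mathbb R$, choose $\theta$ closer to one finite endpoint than to the other end, and let $h$ increase to its distance from that endpoint. If $\Theta=\mathbb R$, let $h\to\infty$. In both cases $\tau(h)$ tends to $+\infty$ or to $-\infty$. The two possibilities are treated in the same way, so assume the first.

Let $\pi$ be no worse than $\pi^{\mathrm U}_T$. By (9), the left side of (10) is at most one, at both $h$ and $-h$. Fatou's lemma shows that the events $\{J<0,\ \widehat a_T=2\}$ and $\{J>0,\ \widehat a_T=1\}$ have probability zero. This holds at every instance, by mutual absolute continuity.

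Thus the sign of $J$ determines the recommendation whenever $J\ne0$. By Lemma 3.4, the recommendation is almost surely a function of the seed and the first $n$ draws from each arm. The Neyman–Pearson lemma then shows that the label-averaged regret of $\pi$ is at least that of $\pi^{\mathrm U}_T$. Equality must therefore hold at every instance. ∎

## 7 Conclusion

We studied whether a fixed allocation can be improved at every instance when the budget is finite. For bounded outcomes, the Neyman allocation cannot be improved, while fixed allocations more than a constant number of samples away from it can. For Bernoulli outcomes, the uniform allocation can be improved exactly when the budget is even and at least four, and the improvement is worth at most one sample. In exponential families, the gain at an instance is bounded by a fixed power of the loss at finitely many others.

These results concern improvement everywhere. Adaptive sampling can still help an experimenter who has prior information or who accepts a trade-off between instances. Also, the gains in Theorem 4.1 are exponentially small in $T$, so their role is to identify the admissible allocations.

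Two cases remain open. The first is the model of all distributions on a finite set of three or more points. The second concerns unequal ranges and sample sizes with $0<|k-Tw^*|<2/(\lambda(1-\lambda))$, which includes the rounding of the Neyman allocation.
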